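# The Limit of Reconciliation: The Exact Asymptotic Gap between Bayesian and Frequentist FDR Control for Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely a procedure with frequentist false discovery rate (FDR) control can follow the oracle Bayesian procedure. We consider $m$ independent normal $z$-scores and a fixed two-groups prior with null proportion $\pi_0\in(0,1)$. The non-null effects have an even density that behaves like $|\theta|^{2a-1}$ at the origin, is continuous and positive elsewhere, and has Gaussian or heavier tails. We show that every procedure controlling FDR at a fixed level $\alpha<\pi_0$ for all effect vectors has FDR at most $\alpha\{1-\varepsilon_m+o(\varepsilon_m)\}$ under this prior, where $\varepsilon_m=C(\log m)^{-a}$. The constant $C$ is explicit. It depends on the tails of the effect density as well as on its behavior at zero. A single rejection path, valid in finite samples, attains the bound for all such priors and levels. We also construct priors that are asymptotically invisible to every model diagnosis and multiply the local fdr's by $1+\varepsilon_m+o(\varepsilon_m)$. Conversely, a quantile check rules out any larger inflation of the false discovery proportion. For normal, $t$ and double-exponential effects, the gap has order $(\log m)^{-1/2}$.

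## 1 Introduction

There are two standard ways to control the false discovery rate. Frequentist procedures (Benjamini and Hochberg, 1995; Storey, 2002) work with $p$-values and remain valid whatever the alternatives are. Bayesian procedures (Sun and Cai, 2007; Efron, 2008; Stephens, 2017) average local fdr's under a model for the alternatives, and are typically more powerful when the model is right.

Wen (2018) compares the two through their *rejection paths*, the sequences of FDR estimates obtained by rejecting one more hypothesis at a time. His theorems give conditions under which the paths agree asymptotically when both use the same null proportion $\pi_0$. He observes that a good fit need not imply an accurate $\pi_0$, and recommends comparing fitted and sample quantiles to detect anti-conservative fits. Two quantitative questions follow. How close can the paths be if the frequentist procedure must be valid without knowing $\pi_0$? How much error can remain in a Bayesian analysis that passes the best possible diagnosis?

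The closest earlier results concern estimation of $\pi_0$ from normal data. Jin (2008) constructs consistent Fourier estimators. Cai and Jin (2010) and Gugushvili et al. (2011) obtain logarithmic minimax rates, up to constants, over smoothness classes of effect densities. Cai et al. (2007) study confidence bounds for sparse mixtures, and Carpentier and Verzelen (2019) give minimax separation rates for testing the number of nonzero means. Following the one-sided approach of Donoho (1988), Brennan et al. (2020) and Ignatiadis and Wager (2022) invert confidence bands for the marginal distribution. The former express the error through a modulus of continuity, which they bound for two-point priors. On the testing side, Nie and Wu (2023) find the first-order limits of FDR control under a known model. Lin and Tokdar (2026) characterize optimal rules with both frequentist and posterior validity when the null and alternative densities are known.

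In this article we answer both questions for normal means, under Assumption 1 below, and the answers are the same number $\varepsilon_m$. Our bounds hold at each individual prior, place no restriction on the competing effect distributions or procedures, and match in the leading constant. To our knowledge, neither the exact constant nor its dependence on the tails was known, even for the problem of bounding $\pi_0$.

Section 2 gives the setting and Section 3 the results. Section 4 works out a finite-sample example, and Section 5 discusses the scope of the conclusions. Proofs are in the appendices.

## 2 Background

### 2.1 Model and notation

We observe independent $z_i\sim N(\theta_i,1)$, $i=1,\dots,m$, and test the hypotheses $\theta_i=0$. We write $P_\theta$ when the vector $\theta$ is fixed, and $P_{G'}$ when its entries are drawn independently from a prior $G'$. With $\phi$ the standard normal density, let $f_{G'}=\phi*G'$ and $S_{G'}(x)=P_{G'}(|z_1|>x)$.

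The Bayesian model is a fixed two-groups prior
$$G=\pi_0\delta_0+(1-\pi_0)\,g(\theta)\,d\theta,\qquad 0<\pi_0<1,$$
with marginal density $f=f_G$. Every statement about $G$ is made under the following condition.

**ASSUMPTION 1.** *For some $a>0$ and $k\in(0,\infty]$, we have $g(\theta)=|\theta|^{2a-1}\ell(\theta)$, where $\ell$ is even, continuous and strictly positive, and $-2\theta^{-2}\log\ell(\theta)\to1/k$ as $|\theta|\to\infty$.*

A finite mixture of centered normals, as in Stephens (2017), has $a=1/2$ and $k$ equal to its largest variance. The $t$ and double-exponential densities have $a=1/2$ and $k=\infty$. Symmetric effects with $\theta^2\sim\Gamma(a,2k)$, in the shape-scale parametrization, are unimodal for $a\le1/2$ and bimodal for $a>1/2$.

### 2.2 FDR estimation and control

A procedure is a possibly randomized rejection set $R$. Its false discovery proportion is
$$\mathrm{FDP}(R)=\frac{\#\{i\in R:\theta_i=0\}}{|R|\vee1}.$$
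We call $R$ *$\alpha$-valid* if $E_\theta\,\mathrm{FDP}(R)\le\alpha$ for every $\theta\in\mathbb R^m$.

Under $G$, the local fdr of test $i$ is $u_i=u(z_i)$, where $u=\pi_0\phi/f$. The Bayesian FDR of $R$ is $\mathrm{BFDR}(R)=\sum_{i\in R}u_i/(|R|\vee1)$, and
$$\mathrm{FDR}_G(R):=E_G\,\mathrm{FDP}(R)=E_G\,\mathrm{BFDR}(R).$$
Since
$$f(z)/\phi(z)=\pi_0+(1-\pi_0)\int\cosh(\theta z)\,e^{-\theta^2/2}g(\theta)\,d\theta,$$
the function $u$ decreases to zero in $|z|$. The local fdr's therefore rank the tests in the same order as the two-sided $p$-values $p_i=p(|z_i|)$, where $p(x)=2\{1-\Phi(x)\}$.

### 2.3 Rejection paths and validity

A rejection path is a ranking of the tests together with data-dependent numbers $Q_1,\dots,Q_m$. At level $\alpha$ it rejects the first $\max\{i:Q_i\le\alpha\}$ tests, or none if there is no such $i$. The Bayesian path is $\mathrm{BFDR}_i$, the average of the $i$ smallest local fdr's. We denote its rejection set by $B_\alpha$.

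**DEFINITION 1.** *A rejection path is valid if, for every $\alpha$, its rejection set at level $\alpha$ is $\alpha$-valid.*

## 3 Results

Put $t_k=(2k+1)^{-1/2}$ and
$$\kappa=\frac{k}{k+1}\cdot\frac{\operatorname{artanh}t_k}{t_k},$$
with $\kappa=1$ for $k=\infty$. Define
$$\omega(\delta)=(1-\pi_0)\,\ell(0)\,\Gamma(a)\Gamma(a+1)\left(\frac{16\kappa}{\log(1/\delta)}\right)^{a},\qquad \varepsilon_m=\frac{\omega(1/m)}{\pi_0}.\tag{1}$$
In the common case $a=1/2$, this is
$$\varepsilon_m=\frac{1-\pi_0}{\pi_0}\;2\pi g(0)\sqrt{\frac{\kappa}{\log m}}.\tag{2}$$
The remainder terms below have deterministic bounds depending only on $G$ and, where it appears, $\alpha$.

### 3.1 The largest undetectable null proportion

We use one strong and one weak measure of the distance between marginal distributions:
$$\chi^2(G')=\int\frac{(f_{G'}-f)^2}{f},\qquad D(G')=\sup_{x\ge0}\Big|\sqrt{S_{G'}(x)}-\sqrt{S_G(x)}\Big|.$$
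They satisfy $D(G')^2\le\int(\sqrt{f_{G'}}-\sqrt f)^2\le\chi^2(G')$.

**THEOREM 1.** *Under Assumption 1, as $\delta\to0$, both*
$$\sup\{G'(\{0\}):\chi^2(G')\le\delta\}\quad\text{and}\quad\sup\{G'(\{0\}):D(G')^2\le\delta\}$$
*equal $\pi_0+\{1+o(1)\}\,\omega(\delta)$. The suprema are over all probability measures $G'$ on $\mathbb R$.*

*Proof.* See Appendix A.

**Remark 1.** The tails of $g$ affect how much mass can be hidden at zero. For example, $\kappa\approx0.570$ for $k=1$ and $\kappa\approx0.924$ for $k=10$. All tails with $k=\infty$ give the same value, $\kappa=1$.

**Remark 2.** The lower bound replaces part of $g$ by a reweighted Gauss quadrature with a node at zero. Quadrature has been used to approximate Gaussian mixtures by Wu and Verdú (2010) and Ma et al. (2024). The upper bound uses the classical duality between quadrature weights and nonnegative polynomials (Szegő, 1975). The constants match because both arguments are carried out in the basis that diagonalizes the weighted convolution operator.

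**COROLLARY 1.** *Under Assumption 1, there are priors $G_m$ with the following properties.*

1. *The laws of the data under $G_m$ and $G$ have total variation distance $o(\varepsilon_m)$.*
2. *With probability $1-o(\varepsilon_m)$ under either law, the local fdr's computed under $G_m$ equal $\{1+\varepsilon_m+o(\varepsilon_m)\}u_i$ for all $i$ simultaneously.*
3. *Uniformly over all procedures, $\mathrm{FDR}_{G_m}(R)=(1+\varepsilon_m)\,\mathrm{FDR}_G(R)+o(\varepsilon_m)$.*

*Proof.* See Appendix B.

### 3.2 A lower bound for frequentist FDR control

**DEFINITION 2.** *Let $\beta$ be a constant. A sequence of rejection paths is $\beta$-concordant at $G$ if, for some deterministic $r_m=o(\varepsilon_m)$,*
$$P_G\big(Q_i\le(1+\beta\varepsilon_m)\,\mathrm{BFDR}_i+r_m\ \text{ for all } i\ge m^{2/3}\big)=1-o(\varepsilon_m).$$

**THEOREM 2.** *Let Assumption 1 hold and fix $\alpha\in(0,\pi_0)$. Uniformly over $\alpha$-valid procedures $R$,*
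$$\mathrm{FDR}_G(R)\le\alpha\{1-\varepsilon_m+o(\varepsilon_m)\}\tag{3}$$
*and*
$$E_G\,\frac{(|B_\alpha|-|R|)_+}{|B_\alpha|\vee1}\ge\{1+o(1)\}\,\alpha\varepsilon_m.\tag{4}$$
*Moreover, no sequence of valid paths is $\beta$-concordant at $G$ for any $\beta<1$.*

*Proof.* See Appendix B.

**Remark 3.** The procedure may be designed with full knowledge of $G$, and only its validity under $G_m$ is used. The Bayesian procedure has $\mathrm{FDR}_G(B_\alpha)=\alpha-O(1/m)$, so (3) is a cost of frequentist validity alone. By (4), the expected shortfall from the Bayesian number of discoveries is at least a constant times $m(\log m)^{-a}$.

### 3.3 A rejection path attaining the bound

Let $\hat S(x)=m^{-1}\#\{i:|z_i|>x\}$ and $d_m=2+\sqrt{3\log m}$.

**ALGORITHM 1.**

1. Form the set of priors compatible with the data,
$$\mathcal G=\Big\{G':\ \sup_{x\ge0}\Big|\sqrt{\hat S(x)}-\sqrt{S_{G'}(x)}\Big|\le d_m/\sqrt m\Big\}.$$
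2. Set $\hat\pi_0=\sup\{G'(\{0\}):G'\in\mathcal G\}$, or $\hat\pi_0=1$ if $\mathcal G$ is empty.
3. Rank the tests by their $p$-values and report
$$Q_i=\frac{\big(\sqrt{m\hat\pi_0p_{(i)}}+d_m\big)^2}{i}+\frac4{m^2}.$$

Step 2 is a linear optimization over measures. It is the band inversion of Brennan et al. (2020) and Ignatiadis and Wager (2022), applied to a band of Berk and Jones (1979) type. Step 3 is a confidence envelope in the sense of Genovese and Wasserman (2004). What is new is that the resulting path is optimal.

**THEOREM 3.** *The path of Algorithm 1 has the following properties.*

1. *For every $m\ge2$ and $\theta\in\mathbb R^m$, with $P_\theta$-probability at least $1-4m^{-2}$, the FDP of the first $i$ tests is at most $Q_i-4m^{-2}$ for all $i$. In particular, the path is valid.*
2. *For every $G$ satisfying Assumption 1, with $P_G$-probability at least $1-2m^{-2}$,*
$$Q_i=\{1+\varepsilon_m+o(\varepsilon_m)\}\,\mathrm{BFDR}_i+O\big(\sqrt{m\log m}\,/\,i\big)\quad\text{for all } i.\tag{5}$$
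*Hence the path is $1$-concordant at $G$ and attains equality in (3) for every $\alpha\in(0,\pi_0)$.*

*Proof.* See Appendix C.

**Remark 4.** The algorithm does not use $\pi_0$, $a$, $k$ or $g$. It also bounds the whole FDP path with high probability, which is much stronger than the control in expectation assumed in Theorem 2. To this order, neither adaptation nor the stronger guarantee costs anything.

### 3.4 The limit of model diagnosis

A diagnosis is any possibly randomized function of the data that either passes or flags the model. It may fit parameters, compare quantiles or compare rejection paths.

**THEOREM 4.** *Let Assumption 1 hold and fix $\alpha\in(0,\pi_0)$.*

1. *Every diagnosis has the same flagging probability under $G_m$ as under $G$, up to $o(\varepsilon_m)$. Yet with $P_{G_m}$-probability $1-o(\varepsilon_m)$,*
$$\mathrm{FDP}(B_\alpha)=\alpha\{1+\varepsilon_m+o(\varepsilon_m)\}.$$
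2. *The diagnosis that passes when $G\in\mathcal G$ has false alarm probability at most $2m^{-2}$ under $G$. There is a deterministic $\varepsilon_m'\sim\varepsilon_m$ such that, for large $m$,*
$$\sup_{\theta\in\mathbb R^m}P_\theta\big(G\in\mathcal G\ \text{ and }\ \mathrm{FDP}(B_\alpha)>\alpha(1+\varepsilon'_m)\big)\le4m^{-2}.$$

*Proof.* See Appendix D.

**Remark 5.** The condition $G\in\mathcal G$ compares model and sample quantiles over their full range. The kind of check recommended by Wen (2018), with this calibration, is therefore optimal. Refitting the prior cannot remove the remaining error, because part 3 of Corollary 1 applies to empirical Bayes procedures too.

**Remark 6.** The probability $1-o(\varepsilon_m)$ in Definition 2 cannot be weakened to $1-o(1)$ at a given level $\alpha$. Toss a coin with success probability $\{1+\varepsilon'_m+4/(\alpha m^2)\}^{-1}$. Report $B_\alpha$ if the toss succeeds and $G\in\mathcal G$, and reject nothing otherwise. By Theorem 4 this procedure is $\alpha$-valid for large $m$, and it equals $B_\alpha$ with $P_G$-probability $1-\varepsilon_m+o(\varepsilon_m)$. By (3), no $\alpha$-valid procedure equals $B_\alpha$ more often, to this order.

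## 4 Numerical illustrations

Figure 2 of Wen (2018) uses $\pi_0=1/2$ and $g=N(0,10)$, with up to 20,000 tests. Here (2) gives $\varepsilon_m\approx0.762/\sqrt{\log m}$. For comparison, the $q$-value estimate of $\pi_0$ with a fixed tuning parameter converges to at least $f(0)/\phi(0)\approx1.30\,\pi_0$.

A simpler construction than the optimal one gives finite-sample bounds. Replace $g$ by the distribution on the lattice $\Delta\mathbb Z$ with weights proportional to $g(j\Delta)$, and let $\xi=\exp\{-20\pi^2/(11\Delta^2)\}$. By Poisson summation, the density of a $z$-score from this component is multiplied by
$$\frac{1+2\sum_{l\ge1}\xi^{l^2}\cos\{20\pi lz/(11\Delta)\}}{1+2\sum_{l\ge1}\xi^{11l^2}}.$$
For $\Delta\le1.4$, this ratio is within $2.001\xi$ of one. Thus $\chi^2\le(2.001\xi)^2/2$, and the total variation distance for $m$ tests is at most $\sqrt{m\chi^2/2}\le1.001\sqrt m\,\xi$. Meanwhile, the lattice point at zero multiplies the null proportion by $1+\Delta g(0)$, up to an error below $10^{-40}$.

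**Table 1.** Hidden inflation of the local fdr, computed from the formulas above.

| $m$ | $\Delta$ | Total variation at most | Every local fdr multiplied by at least | Asymptotic factor $1+\varepsilon_m$ |
|---|---|---|---|---|
| $2\times10^4$ | 1.40 | 0.015 | 1.176 | 1.242 |
| $10^6$ | 1.27 | 0.015 | 1.160 | 1.205 |
| $10^9$ | 1.11 | 0.015 | 1.140 | 1.167 |

With 20,000 tests, a reported Bayesian FDR of 5% may really be 5.88%, while the flagging probability of every diagnosis changes by at most 0.015. This hidden error is more than half of the 30% margin above. With a billion tests, the corresponding figure is still 5.70%.

## 5 Conclusion and discussion

For normal means under Assumption 1, the agreement found by Wen (2018) can be achieved without an oracle and with finite-sample frequentist validity. The remaining relative gap between the paths is $\varepsilon_m$, and neither its rate nor its constant can be improved. The same quantity is the largest relative error that can escape model diagnosis. Effect densities that vanish at zero make the gap smaller, but it remains a power of $1/\log m$ for every $a$.

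The results concern a fixed prior and independent normal observations with known variance. They do not cover null proportions tending to one, or effect densities with tails lighter than every Gaussian. We have not quantified the $o(1)$ terms. Algorithm 1 establishes attainability, and we do not claim that it improves on the $q$-value method for moderate $m$.

## Appendix A. Proof of Theorem 1

Constants $C,c>0$ may change between lines. They may depend on $G$ and on the auxiliary parameters $b,v,\eta$, but not on $\delta$ or the degree $N$. Put $v_*=1/\{2(k+1)\}$, with $v_*=0$ for $k=\infty$.

### A.1 Three lemmas

Let $e_j(y)=(2^jj!\sqrt\pi)^{-1/2}H_j(y)e^{-y^2/2}$ be the orthonormal Hermite functions. We use the standard facts $|e_j|\le1$ and $e_j'=\sqrt{2j}\,e_{j-1}-ye_j$. We also use Mehler's formula (DLMF, Chapter 18): for $0<\rho<1$,
$$\sum_{j\ge0}\rho^je_j(x)e_j(y)=\frac{1}{\sqrt{\pi(1-\rho^2)}}\exp\left\{\frac{4\rho xy-(1+\rho^2)(x^2+y^2)}{2(1-\rho^2)}\right\}.$$

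**LEMMA A.1.** *Let $b\ge0$ and $v<1$ satisfy $(1+b)(1-v)>1$. Define positive numbers $t,\rho,s,\tau$ by*
$$1-t^2=\frac1{(1+b)(1-v)},\quad\rho^2=\frac{1-t}{1+t},\quad s=\frac1{t(1+b)},\quad\tau^2=t(1-v).$$
*Then, with $K=\sqrt{(1-\rho^2)/2}$,*
$$\phi(z-\theta)\,e^{-b\theta^2/2+vz^2/2}=K\sum_{j\ge0}\rho^j\,e_j(\theta/\sqrt s)\,e_j(\tau z),\tag{6}$$
$$|e_j(y)|\le C\rho^{-j}e^{-ty^2/2}.\tag{7}$$
*Also $\rho^{4N}=e^{-4N\operatorname{artanh}t}$, and $s\operatorname{artanh}t\to\kappa$ as $(b,v)\to(1/k,v_*)$.*

*Proof.* The exponent in Mehler's formula is $-(x^2+y^2)/(2t)+\sqrt{1-t^2}\,xy/t$. At $x=\theta/\sqrt s$ and $y=\tau z$, it equals $-(1+b)\theta^2/2-(1-v)z^2/2+\theta z$. This proves (6).

Replacing $\rho$ by $\rho^2$ and taking $x=y$ gives $\sum_j\rho^{2j}e_j(y)^2=Ce^{-ty^2}$, which proves (7).

Finally, $\rho^2=e^{-2\operatorname{artanh}t}$. As $(b,v)\to(1/k,v_*)$, we have $t^2\to1/(2k+1)$ and $1/(1+b)\to k/(k+1)$, with limits $0$ and $1$ when $k=\infty$. ∎

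For $s>0$, write
$$w_s(\theta)=|\theta|^{2a-1}e^{-\theta^2/(2s)},\qquad\Lambda_N(s)=\Gamma(a)\Gamma(a+1)(4s/N)^a.$$

**LEMMA A.2.** *Among polynomials $P$ of degree at most $N$ with $P(0)=1$, the minimum of $\int P^2w_s$ is $\{1+o(1)\}\Lambda_N(s)$ as $N\to\infty$. It is attained by an even polynomial $P_{N,s}$ with $|P_{N,s}(\theta)|\le e^{\theta^2/(4s)}$.*

*Proof.* Removing the odd part of $P$ does not increase the integral. Substituting $x=\theta^2/(2s)$ leaves a problem of degree $n=\lfloor N/2\rfloor$ for the weight $(2s)^ax^{a-1}e^{-x}$ on $(0,\infty)$.

The Laguerre polynomials $L_j^{(a-1)}$ are orthogonal for $x^{a-1}e^{-x}$. They have squared norms $\Gamma(j+a)/j!$ and values $\Gamma(j+a)/\{j!\,\Gamma(a)\}$ at zero. The reproducing kernel at zero is therefore
$$\Gamma(a)^{-1}\sum_{j\le n}L_j^{(a-1)}(x)=L_n^{(a)}(x)/\Gamma(a).$$
So the minimizer is $L_n^{(a)}(x)/L_n^{(a)}(0)$, and the minimum is
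$$(2s)^a\,\Gamma(a)\Gamma(a+1)\,\frac{n!}{\Gamma(n+a+1)}\sim\Lambda_N(s).$$
The pointwise bound is the classical inequality $|L_n^{(a)}(x)|\le L_n^{(a)}(0)e^{x/2}$ for $a,x\ge0$ (DLMF, §18.14). ∎

The next lemma supplies a fixed polynomial multiplier, a device familiar from the comparison of Christoffel functions (Nevai, 1979).

**LEMMA A.3.** *Let $r\ge0$ be continuous, with $r(0)=1$ and $r(\theta)\le Ce^{-c\theta^2}$. For every $\eta>0$, there is an even polynomial $q$ with $q(0)=1$ and $q^2r\le1+\eta$ on $\mathbb R$.*

*Proof.* Let $A(\theta)=\sin(T\theta)/(T\theta)$. For large $T$, we have $A^2r\le1+\eta/2$. This follows from $|A|\le1$ and continuity near zero, and from $|A|\le1/|T\theta|$ elsewhere. The Taylor polynomial $q_J$ of $A$ of degree $J$ satisfies
$$\sup_\theta|q_J-A|\sqrt r\le C\sum_{j>J}\frac{T^j}{j!}\Big(\frac j{ce}\Big)^{j/2},$$
which tends to zero. Take $q=q_J$ with $J$ large. ∎

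Since $D^2\le\chi^2$, it suffices to prove the lower bound for $\chi^2$ and the upper bound for $D$.

### A.2 The lower bound

Fix $b>1/k$ and $\eta>0$, and put $v=b/\{2(1+b)\}$. Then $(1+b)(1-v)=1+b/2$, so Lemma A.1 applies.

Assumption 1 gives $g(\theta)\ge ce^{-b\theta^2/2}$ for $|\theta|\ge1$. Completing the square,
$$f(z)\ge c\,e^{-vz^2}\Pr\Big\{\Big|N\Big(\frac z{1+b},\frac1{1+b}\Big)\Big|\ge1\Big\}\ge c\,e^{-vz^2}.\tag{8}$$

Apply Lemma A.3 to $r(\theta)=\ell(0)e^{-(b+\eta)\theta^2/2}/\ell(\theta)$, and define
$$\zeta(\theta)=\frac{\ell(0)}{1+\eta}\,|\theta|^{2a-1}q(\theta)^2e^{-\eta\theta^2/2}.$$
This function is even and integrable, and $\zeta e^{-b\theta^2/2}\le g$. With $1/s'=1/s+\eta$, put
$$W=\zeta e^{-\theta^2/(2s)}=\frac{\ell(0)}{1+\eta}\,q^2w_{s'}.$$

For odd $N$, let $\sigma_N$ be the $N$-point Gauss quadrature for $W$. It is a positive measure that agrees with $W$ on polynomials of degree at most $2N-1$. By symmetry, zero is a node. If $L$ is the Lagrange polynomial of that node, Lemma A.2 applied to $Lq$ gives
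$$\sigma_N(\{0\})=\int L^2W\ge\{1+o(1)\}\frac{\ell(0)}{1+\eta}\Lambda_N(s').\tag{9}$$

For every $j$, the derivative of order $2N$ of $\theta^{2j}$ is nonnegative. Hence $\theta^{2j}$ dominates its Hermite interpolant at the nodes, which has degree at most $2N-1$. It follows that $\int\theta^{2j}d\sigma_N\le\int\theta^{2j}W$. Summing the exponential series gives $\int e^{\theta^2/(2s)}d\sigma_N\le\int\zeta$.

The signed measure
$$\mu_N=e^{\theta^2/(2s)}\sigma_N-\zeta(\theta)\,d\theta$$
thus has total variation at most $2\int\zeta$. By exactness of the quadrature, it annihilates $e_j(\theta/\sqrt s)$ for $j<2N$.

Let $\nu_N=e^{-b\theta^2/2}\mu_N$. Integrating (6) against $\mu_N$ gives
$$(\phi*\nu_N)(z)\,e^{vz^2/2}=K\sum_{j\ge2N}\rho^je_j(\tau z)\int e_j(\theta/\sqrt s)\,d\mu_N.$$
The integrals on the right are uniformly bounded. By orthogonality and (8),
$$\int\frac{(\phi*\nu_N)^2}{f}\le C\rho^{4N}.$$
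The Cauchy–Schwarz inequality then gives $|\nu_N(\mathbb R)|=|\int\phi*\nu_N|\le C\rho^{2N}$.

Define
$$G'=G+(1-\pi_0)\{\nu_N-\nu_N(\mathbb R)\delta_0\}.$$
Its total mass is one, and its continuous part is nonnegative because $\zeta e^{-b\theta^2/2}\le g$. Its atoms away from zero are positive, and
$$G'(\{0\})=\pi_0+(1-\pi_0)\sigma_N(\{0\})+O(\rho^{2N}).$$
So $G'$ is a probability measure for large $N$. Since $f\ge\pi_0\phi$, we also have $\chi^2(G')\le C\rho^{4N}$.

Take the smallest odd $N$ with $C\rho^{4N}\le\delta$, so that $N\sim\log(1/\delta)/(4\operatorname{artanh}t)$. By (9),
$$\liminf_{\delta\to0}\frac{G'(\{0\})-\pi_0}{\omega(\delta)}\ge\frac1{1+\eta}\left(\frac{s'\operatorname{artanh}t}{\kappa}\right)^a.$$
Let $\eta\downarrow0$ and then $b\downarrow1/k$. The right side tends to one.

### A.3 The upper bound

Now take $b=1/k$ and fix $v<v_*$, so that Lemma A.1 again applies. We record two facts. First,
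$$v<t\tau^2.\tag{10}$$
This is immediate for $v\le0$. For $0<v<v_*$, it follows from $v/(1-v)<1/(2k+1)<t^2$.

Second, for some $v'>v$,
$$S_G(x)\le Ce^{-v'x^2}.\tag{11}$$
For $k=\infty$, take $v'=0$. For finite $k$, take any positive $v'\in(v,v_*)$. Then $v'/(1-2v')<1/(2k)$, so
$$E_Ge^{v'z_1^2}=(1-2v')^{-1/2}E_Ge^{v'\theta_1^2/(1-2v')}<\infty,$$
and Markov's inequality applies.

Fix $0<\eta<\min(1,1/s)$ and put $1/s'=1/s-\eta$. Apply Lemma A.3 to $r(\theta)=\ell(\theta)e^{(b-\eta)\theta^2/2}/\ell(0)$. For large $N$, define
$$P=q\,P_{N-\deg q,\,s'},\qquad h(\theta)=P(\theta)^2e^{(b-1/s)\theta^2/2}.$$
Then $h\ge0$ and $h(0)=1$. By the choice of $q$ and Lemma A.2,
$$\int hg\le(1+\eta)\ell(0)\int P_{N-\deg q,\,s'}^2\,w_{s'}=\{1+o(1)\}(1+\eta)\ell(0)\Lambda_N(s').\tag{12}$$

Expand
$$P(\theta)^2e^{-\theta^2/(2s)}=\sum_{j\le2N}\gamma_je_j(\theta/\sqrt s).$$
Only even $j$ occur. Parseval's identity and the pointwise bound in Lemma A.2 give
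$$\sum_j\gamma_j^2=s^{-1/2}\int P^4e^{-\theta^2/s}\le s^{-1/2}\int q^4e^{-\eta\theta^2}\le C.$$
Define the even function
$$\psi(z)=\frac\tau K\,e^{vz^2/2}\sum_{j\le2N}\gamma_j\rho^{-j}e_j(\tau z).$$
It is bounded, by (7) and (10). By (6) and orthogonality,
$$\int\psi(z)\phi(z-\theta)\,dz=h(\theta)\quad\text{for every }\theta.$$

Differentiate $\psi$ using the formula for $e_j'$. Bounding the Hermite functions either by one or by (7), and summing the geometric series, we obtain for $z\ge0$
$$|\psi'(z)|\le C\sqrt N(1+z)\min\Big\{\rho^{-2N}e^{vz^2/2},\ \rho^{-4N}e^{-(t\tau^2-v)z^2/2}\Big\}.$$
Together with (10) and (11), this gives
$$\int_0^\infty|\psi'|\sqrt{S_G}\le C\sqrt N\rho^{-2N},\qquad\int_0^\infty|\psi'|\le C\sqrt N\rho^{-4N}.$$

For every prior $G'$,
$$G'(\{0\})\le\int h\,dG'=\int\psi f_{G'}=\psi(0)+\int_0^\infty\psi'S_{G'}.$$
If $D(G')^2\le\delta$, then $|S_{G'}-S_G|\le2\sqrt{\delta S_G}+\delta$. Comparing with the same identity for $G$ yields
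$$G'(\{0\})\le\pi_0+(1-\pi_0)\int hg+C\sqrt N\big(\sqrt\delta\,\rho^{-2N}+\delta\rho^{-4N}\big).$$

Take the largest $N$ with $\rho^{-4N}\le\delta^{-(1-\eta)}$. Then $N\sim(1-\eta)\log(1/\delta)/(4\operatorname{artanh}t)$, and the last term is $O(\sqrt N\delta^{\eta/2})=o(\omega(\delta))$. By (12),
$$\limsup_{\delta\to0}\ \sup_{D(G')^2\le\delta}\frac{G'(\{0\})-\pi_0}{\omega(\delta)}\le(1+\eta)\left(\frac{s'\operatorname{artanh}t}{(1-\eta)\kappa}\right)^a.$$
Letting $\eta\downarrow0$ and then $v\uparrow v_*$ completes the proof. ∎

## Appendix B. Proofs of Corollary 1 and Theorem 2

### B.1 Proof of Corollary 1

Apply Theorem 1 with $\delta=\varepsilon_m^6/m$, noting that $\log(1/\delta)\sim\log m$. We obtain $G_m$ with $\chi^2(G_m)\le\delta$ and
$$G_m(\{0\})=\pi_0\{1+\varepsilon_m+o(\varepsilon_m)\}.$$
The Kullback–Leibler divergence is at most $\chi^2$. Pinsker's inequality therefore bounds the total variation distance by $\sqrt{m\delta/2}\le\varepsilon_m^3$, which proves part 1.

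By Chebyshev's inequality and a union bound,
$$P_G\Big(\max_i|f_{G_m}(z_i)/f(z_i)-1|>\varepsilon_m^2\Big)\le m\delta/\varepsilon_m^4=\varepsilon_m^2.$$
The local fdr under $G_m$ is $G_m(\{0\})\phi/f_{G_m}$. Part 2 follows under $G$, and hence under $G_m$ by part 1.

For part 3, note that $\mathrm{FDR}_{G_m}(R)$ is the expected average of the $G_m$ local fdr's over $R$. This average lies in $[0,1]$, so taking the expectation under $G$ instead changes it by $o(\varepsilon_m)$. Now apply part 2. ∎

### B.2 Two lemmas

**LEMMA B.1.** *Let $X_1,\dots,X_n$ be independent with continuous distribution functions, where $n\le m$. Put $Y(x)=\#\{j:X_j>x\}$ and $M(x)=EY(x)$. With probability at least $1-2m^{-2}$,*
$$\sup_x\big|\sqrt{Y(x)}-\sqrt{M(x)}\big|\le d_m-1.$$
*On this event, the same bound holds for the left limits of $Y$.*

*Proof.* At a fixed $x$, Chernoff's inequality bounds the tail of $Y$ beyond $y$, on either side of $M$, by $\exp\{-y\log(y/M)+y-M\}$. This is at most $\exp\{-(\sqrt y-\sqrt M)^2\}$. Therefore $|\sqrt Y-\sqrt M|>\sqrt{3\log m}$ has probability at most $2m^{-3}$.

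Take a union bound over points where $M=1,\dots,n-1$. Between consecutive points, including $\pm\infty$, both functions are monotone and $\sqrt M$ changes by at most one. Continuity of $M$ gives the statement about left limits. ∎

In particular, $P_G(G\in\mathcal G)\ge1-2m^{-2}$. We ignore ties among the $|z_i|$, which have probability zero.

**LEMMA B.2.** *On the event $G\in\mathcal G$,*
$$\big|\mathrm{BFDR}_i-m\pi_0p_{(i)}/i\big|\le4d_m\sqrt m/i\quad\text{for all } i.\tag{13}$$
*For every compact $I\subset(0,\pi_0)$, there is $c>0$ such that on this event, for large $m$ and all $\alpha\in I$,*
$$|B_\alpha|\ge cm,\qquad\alpha-\frac1{cm}\le\mathrm{BFDR}(B_\alpha)\le\alpha.\tag{14}$$

*Proof.* On this event, $\sup|\hat S-S_G|\le2d_m/\sqrt m$. The empirical and model probabilities of any interval of values of $|z|$ thus differ by at most $4d_m/\sqrt m$.

Since $u$ is monotone in $|z|$ and lies in $[0,1]$, the function $u(z)\mathbf 1\{|z|\ge x\}$ is an average of indicators of such intervals. Its integral against $f$ is $\pi_0p(x)$. Hence
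$$\Big|\frac1m\sum_ju_j\mathbf 1\{|z_j|\ge x\}-\pi_0p(x)\Big|\le\frac{4d_m}{\sqrt m}\quad\text{for all }x\ge0.$$
Taking $x$ to be the $i$-th largest $|z_j|$ gives (13). Taking $x=0$ shows that $\mathrm{BFDR}_m>\max I$ for large $m$, so $|B_\alpha|<m$.

Choose $x_0$ with $u(x_0)\le\min I$. Every test with $|z_j|>x_0$ belongs to $B_\alpha$, and there are at least $mS_G(x_0)/2$ of them for large $m$. Finally, with $i=|B_\alpha|$, we have $\alpha<\mathrm{BFDR}_{i+1}\le\mathrm{BFDR}_i+1/i$. ∎

### B.3 Proof of Theorem 2

Averaging the validity condition over $\theta$ gives $\mathrm{FDR}_{G_m}(R)\le\alpha$. Part 3 of Corollary 1 now gives (3).

Set $\mathrm{BFDR}_0=0$. The sequence $\mathrm{BFDR}_i$ is nondecreasing, and $\mathrm{BFDR}(R)\ge\mathrm{BFDR}_{|R|}$ for every set $R$. For $i\le n$, we also have $n\,\mathrm{BFDR}_n\le n\,\mathrm{BFDR}_i+(n-i)$. Consequently,
$$\mathrm{BFDR}(B_\alpha)-\mathrm{BFDR}(R)\le\frac{(|B_\alpha|-|R|)_+}{|B_\alpha|\vee1}.$$
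Taking expectations and using (3) and (14) proves (4).

Suppose that a sequence of paths is $\beta$-concordant, with rejection sets $R_\alpha$. Put $\alpha'=(\alpha-r_m)/(1+\beta\varepsilon_m)$. With probability $1-o(\varepsilon_m)$, both $G\in\mathcal G$ and the event in Definition 2 occur. For large $m$, the index $i=|B_{\alpha'}|$ then exceeds $m^{2/3}$ and satisfies $Q_i\le\alpha$. Thus $|R_\alpha|\ge i$, and (14) gives $\mathrm{BFDR}(R_\alpha)\ge\alpha'-O(1/m)$. It follows that
$$\mathrm{FDR}_G(R_\alpha)\ge\alpha\{1-\beta\varepsilon_m+o(\varepsilon_m)\}.\tag{15}$$
For valid paths and $\beta<1$, this contradicts (3). ∎

## Appendix C. Proof of Theorem 3

Fix $\theta$ with $m_0$ zero entries, and let $G_\theta$ be the empirical distribution of its entries. Then $E_\theta\hat S=S_{G_\theta}$. By Lemma B.1, with probability at least $1-2m^{-2}$ we have $G_\theta\in\mathcal G$, and hence $\hat\pi_0\ge m_0/m$.

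Apply the same lemma to the null observations. With probability at least $1-2m^{-2}$, the number of null $p$-values not exceeding $y$ is at most $(\sqrt{m_0y}+d_m)^2$ for all $y$. Together these two events give the simultaneous bound in part 1.

If $\alpha<4m^{-2}$, nothing is rejected. Otherwise the FDP at level $\alpha$ is at most $\alpha-4m^{-2}$ outside an event of probability at most $4m^{-2}$. Its expectation is therefore at most $\alpha$.

For part 2, first suppose that $G\in\mathcal G$. Every $G'\in\mathcal G$ then has $D(G')\le2d_m/\sqrt m$. Since $\log\{m/(4d_m^2)\}\sim\log m$, Theorem 1 gives
$$\hat\pi_0\le\pi_0\{1+\varepsilon_m+o(\varepsilon_m)\}.\tag{16}$$
Expanding the square in $Q_i$ and using (13), we also have
$$Q_i=\frac{\hat\pi_0}{\pi_0}\,\mathrm{BFDR}_i+O\big(\sqrt{m\log m}\,/\,i\big)\quad\text{for all } i.\tag{17}$$

By Lemma B.1, with $P_G$-probability at least $1-2m^{-2}$,
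$$\sup_x\big|\sqrt{\hat S(x)}-\sqrt{S_G(x)}\big|\le(d_m-1)/\sqrt m.$$
On this event, $\mathcal G$ contains every $G'$ with $D(G')^2\le1/m$, including $G$. Theorem 1 then gives the reverse of (16), and (17) becomes (5).

For $i\ge m^{2/3}$, the last term in (5) is $o(\varepsilon_m)$, so the path is $1$-concordant. Inequality (15) with $\beta=1$ gives equality in (3). ∎

## Appendix D. Proof of Theorem 4

The first assertion of part 1 is the total variation bound in Corollary 1. The same bound shows that $G\in\mathcal G$ has $P_{G_m}$-probability $1-o(\varepsilon_m)$.

By (14) and part 2 of Corollary 1, with probability $1-o(\varepsilon_m)$ we have $|B_\alpha|\ge cm$ and
$$E_{G_m}\{\mathrm{FDP}(B_\alpha)\mid z_1,\dots,z_m\}=\alpha\{1+\varepsilon_m+o(\varepsilon_m)\}.$$
Given the data, the null indicators are independent. By Hoeffding's inequality, the FDP differs from this conditional mean by more than $m^{-1/4}$ with conditional probability at most $2e^{-2c\sqrt m}$. This proves part 1.

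The false alarm bound in part 2 follows from Lemma B.1. Statements (14), (16) and (17) are deterministic consequences of $G\in\mathcal G$, so they hold whichever $\theta$ generated the data. At $i=|B_\alpha|$, they give $Q_i\le\alpha(1+\varepsilon'_m)$ for a deterministic $\varepsilon'_m\sim\varepsilon_m$. By part 1 of Theorem 3, $\mathrm{FDP}(B_\alpha)\le Q_i$ outside an event of $P_\theta$-probability at most $4m^{-2}$. ∎

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* 47, 47–59.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*. arXiv:2002.07297.

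Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38, 100–145.

Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* 35, 2421–2449.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47, 93–126.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 18: Orthogonal Polynomials.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Efron, B. (2008). Microarrays, empirical Bayes and the two-groups model. *Statist. Sci.* 23, 1–22.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32, 1035–1061.

Gugushvili, S., van Es, B. and Spreij, P. (2011). Deconvolution for an atomic distribution: rates of convergence. *J. Nonparametr. Stat.* 23. arXiv:1007.1906.

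Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117, 1149–1166.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* 70, 461–493.

Lin, J. and Tokdar, S. (2026). Joint frequentist and posterior validity in multiple testing via a betting framework. arXiv:2612.34870.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Nevai, P. (1979). *Orthogonal Polynomials*. Mem. Amer. Math. Soc. 213.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Stephens, M. (2017). False discovery rates: a new deal. *Biostatistics* 18, 275–294.

Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. B* 64, 479–498.

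Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102, 901–912.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wen, X. (2018). A unified view of false discovery rate control: reconciliation of Bayesian and frequentist approaches. arXiv:1803.05284.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. *48th Allerton Conference on Communication, Control, and Computing*.
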